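# The Shape of the Noise Determines the Sample Complexity of Efficiently Recovering Sparse Cluster Centers

Claude

*Autonomous unpublished manuscript*

## Abstract

Cluster centers that are $s$-sparse in $d$ dimensions can be recovered from $O(s\log d)$ points by exhaustive search. Efficient algorithms without a good initialization are believed to need about $s^2$ points, and this gap is known to persist for a large class of noise distributions. We show that it is not universal, and we identify what replaces it. In the symmetric two-cluster model, for every symmetric noise density with finite Fisher information, the threshold is determined by one number that measures how visible a relevant feature is on its own. Above the threshold, a single-pass algorithm recovers the centers exactly from a random start. Below it, all tests of low degree fail. When the noise has a light-tailed score, all polynomial-time algorithms fail as well, under a planted biclique conjecture. Every exponent between 1 and 2 occurs. For Laplace noise the threshold has order $s^{3/2}\log d$, and we determine its leading constant.

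## 1. Introduction

Sparsity is the usual reason to hope that data can be clustered from fewer points than dimensions. Yi et al. (2014) gave a single-pass algorithm that estimates $s$-sparse Gaussian cluster centers from $O(s\log d)$ points, provided that it starts near the true centers. They left mixtures with non-Gaussian components for future work.

The initialization turned out to be essential. Without it, the known polynomial-time methods need about $\min\{s^2,d\}$ points, and several kinds of lower bounds support this rate (Fan et al., 2018; Brennan & Bresler, 2020; Löffler et al., 2022). The gap between $s$ and $s^2$ is usually attributed to sparsity alone, and Brennan & Bresler (2020) established it for a whole universality class of noise distributions. This leads to the question studied here:

*For a given noise distribution, how many points does an efficient algorithm need to recover sparse cluster centers from scratch?*

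We answer it for two balanced clusters and every symmetric noise density with finite Fisher information. Inspect one feature on $n$ points, and compute the posterior probability that it is relevant. Let $m(n)$ be the expected value of this probability when the feature is in fact relevant. In the range $s\le n\le s^2$, the threshold is

$$n\cdot m(n)\approx s .$$

We prove the upper bound with a single-pass algorithm. We prove the lower bound unconditionally for low-degree tests. For noise with a light-tailed score, we also prove it for all polynomial-time algorithms, by a reduction from planted biclique.

The criterion has three consequences.

- **Familiar distributions break the $s^2$ barrier.** The exponent is $3/2$ for Laplace noise. It is $5/4$, $3/2$ and $7/4$ for sums of three, four and five uniform variables.
- **The threshold can be sharp.** For Laplace noise, the algorithm and the reduction meet in the leading constant, although the hardness conjecture is only used a polynomial factor away from its own threshold.
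- **The barrier is unstable.** An arbitrarily small perturbation of the Gaussian density lets $s^{1+o(1)}$ points suffice, nearly the rate of Yi et al. (2014), with no initialization.

Section 2 discusses earlier work. Section 3 gives the model and the algorithm, and Section 4 states the main theorems. Section 5 works out examples, including an upper bound for any number of clusters. Section 6 concludes. All proofs are in the appendices.

## 2. Related work

**Sparse Gaussian mixtures** Azizyan et al. (2013) and Verzelen & Arias-Castro (2017) studied the statistical limits of sparse clustering. Evidence for the $s^2$ barrier comes from statistical queries (Fan et al., 2018) and low-degree polynomials (Löffler et al., 2022; Even et al., 2025). These results concern Gaussian noise, for which our criterion returns the same barrier.

**Non-Gaussian noise** The closest work is that of Brennan & Bresler (2020). They derive the $s^2$ barrier from variants of planted clique whenever the likelihood ratios of the components satisfy first- and second-order smallness conditions. Laplace noise violates the second-order condition. In low-rank estimation, smooth noise affects thresholds only through its Fisher information (Lesieur et al., 2015; Perry et al., 2018; Kunisky, 2024). Our examples show that Fisher information does not determine even the exponent in sparse clustering. Dreveton et al. (2024) study misclassification rates for Laplace mixtures, which is a different question.

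**Screening features** Selecting features by their marginal distributions is an established idea (Chan & Hall, 2010; Jin & Wang, 2016). For Gaussian noise, Jin et al. (2017) found a phase transition for screening followed by PCA. Its two-branch form, related to the detection boundary in Donoho & Jin (2004), reappears in Corollary 1. Our lower bounds say that a weighted version of this approach is optimal below $s^2$ points.

**Techniques** The algorithm uses an entrywise score transform (Perry et al., 2018) and power iteration on fresh batches (Mitliagkas et al., 2013). Our class of tests is a conditional version of low coordinate degree (Kunisky, 2024). The reduction borrows Gaussianization (Ma & Wu, 2015; Brennan et al., 2018) and rotations of partite instances (Brennan & Bresler, 2020). Its new step is to generate all the marginal evidence first, and then hide the biclique among features that this evidence cannot tell apart.

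## 3. High-dimensional Clustering as Reweighted Power Iteration

Fix $\Delta>0$, $\delta>1$, and a symmetric, absolutely continuous density $f$ with $\int f'^2/f<\infty$. Let $s\to\infty$, and put

$$d=\lceil s^\delta\rceil,\qquad \rho=s/d,\qquad a=\Delta/\sqrt s .$$

The entries of $\theta\in\{0,\pm1\}^d$ are independent, and equal each of $\pm1$ with probability $\rho/2$. Feature $j$ is *relevant* if $\theta_j\ne0$. The data points are

$$\mathbf x_i=y_i\,a\theta+\xi_i, \tag{1}$$

where the labels $y_i$ are independent uniform signs and the noise entries are i.i.d. with density $f$. The centers $\pm a\theta$ have about $s$ nonzero entries and norm about $\Delta$.

*Exact recovery* means returning $\pm\theta$ with probability $1-o(1)$. *Weak recovery* means returning a unit vector $u$ with $(u^\top\theta)^2\ge cs$ with probability at least $c$, for a constant $c>0$. Algorithms know the parameters, use real arithmetic, and can evaluate and sample $f$. Constants may depend on all fixed parameters.

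Let $f_\pm(x)=f(x\mp a)$, and define

$$\bar f=\frac{f_++f_-}{2},\qquad \psi=\frac{f_+-f_-}{f_++f_-},\qquad v=\int\psi^2\bar f,$$

with $\psi=0$ where $\bar f=0$. Viewed alone, a relevant feature has i.i.d. entries with density $\bar f$, and an irrelevant one has density $f$. The posterior probability of relevance and its mean are therefore

$$w_j=\frac{\rho\prod_{i\le n}\bar f(x_{ij})}{\rho\prod_{i\le n}\bar f(x_{ij})+(1-\rho)\prod_{i\le n}f(x_{ij})},\qquad m=m(n)=\mathbb E[w_j\mid\theta_j\ne0]. \tag{2}$$

For a batch $\mathcal S$ of points, let $B(\mathcal S)$ be the average of $\psi(\mathbf x)\psi(\mathbf x)^\top/v^2$ over $\mathbf x\in\mathcal S$, with its diagonal set to zero. Here $\psi$ acts entrywise. The product $B(\mathcal S)u$ can be accumulated in $O(d)$ time per point without forming the matrix.

---

**Algorithm 1** Clustering as Reweighted Power Iteration

**Input:** the screening size $n$ and the number of iterations $T$

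1. Read $n$ points, accumulating the products in (2). Set $\Omega=\mathrm{diag}(w_1,\dots,w_d)$.
2. Set $N=\lceil n/\log^2s\rceil$ and $u=\Omega g$, where $g\sim\mathcal N(0,I_d)$.
3. **For** $t=1,\dots,T$, read a fresh batch $\mathcal S$ of $N$ points and set $u\leftarrow\Omega B(\mathcal S)u$.
4. Compute $B(\mathcal S)u$ on $2\lceil8\log d\rceil+1$ further batches of size $N$. Let $z$ be the coordinatewise median.
5. Set $\widehat\theta_j=\mathrm{sign}(z_j)$ if $|z_j|\ge\|z\|_\infty/2$, and $\widehat\theta_j=0$ otherwise.

**Return** the centers $\pm a\widehat\theta$

---

Step 1 need not identify most of the relevant features. At the threshold, $m$ is usually polynomially small. Step 3 extracts a weak predictor of the label from the weighted features, and Step 4 uses it to find all the relevant ones.

## 4. Main Theoretical Results

Two benchmarks hold for every $f$.

**Proposition 1.** *Exact recovery is possible from $O(s\log d)$ points by exhaustive search, and from $O(s^2\log d)$ points in polynomial time.*

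The remaining question concerns the range between them.

**Theorem 1.** *Fix $\epsilon>0$, and assume*

$$s\le n\le s^2,\qquad n\,m(n)\ge s^{1+\epsilon}.$$

*Then Algorithm 1 with $T=\lceil8/\epsilon\rceil+1$ achieves exact recovery. It makes one pass over $(1+o(1))n$ points, runs in time $O(nd)$, and stores $O(d\log d)$ numbers.*

The lower bounds apply in the complementary regime, where for some fixed $\epsilon>0$,

$$s\le n\le s^{2-\epsilon},\qquad n\,m(n)\le s^{1-\epsilon}. \tag{3}$$

Let $\mathbb P$ be the law of $n$ points from (1), and let $A=(|x_{ij}|)$ be the matrix of magnitudes. Let $\mathbb Q$ be obtained from $\mathbb P$ by giving every entry an independent uniform sign. Under $\mathbb Q$ each feature keeps its marginal law, but the features are independent. Weak recovery would distinguish the two laws with constant advantage, by evaluating $u^\top B(\mathcal S)u$ on $o(n)$ additional points.

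A statistic has *feature degree* at most $D$ if it is a sum of terms, each depending arbitrarily on $A$ and on the signs in at most $D$ features. This class contains all polynomials of degree $D$ in arbitrarily transformed entries.

**Theorem 2.** *Assume (3), and let $D\le s^2/(n\log^3s)$. With probability $1-o(1)$ over $A$, uniformly over all statistics $H$ of feature degree at most $D$,*

$$\big|\mathbb E_{\mathbb P}[H\mid A]-\mathbb E_{\mathbb Q}[H\mid A]\big|\le o(1)\sqrt{\mathrm{Var}_{\mathbb Q}(H\mid A)} .$$

To treat all efficient algorithms we use *partite planted biclique*. A binary matrix with $S$ entries has its rows divided into known parts of sizes $R_1,R_2,\dots$ and its columns into known parts of sizes $C_1,C_2,\dots$. Under the null hypothesis, its entries are independent fair bits. Under the alternative, one row and one column are chosen uniformly from each row part and column part, and the resulting submatrix is set to one.

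**Conjecture 1.** *Fix $\epsilon'>0$. If $\sum_i1/R_i\le S^{-\epsilon'}$ and $\sum_j1/C_j\le S^{-\epsilon'}$, then every randomized polynomial-time test has advantage $o(1)$.*

The two sums are the expected overlaps of two independent plantings. When the parts on each side have equal sizes, the condition says that the biclique is polynomially below the square-root threshold. This *equal-part case* follows from the $k$-BPC conjecture of Brennan & Bresler (2020). Allowing unequal parts is a stronger assumption of the same kind.

We say that $f$ has a *light score* if, for some $b=s^{-1/2+o(1)}$, the event $|\psi|>b$ has probability $s^{-\omega(1)}$ under both $f$ and $\bar f$. This holds whenever $\log f$ is Lipschitz, and also for the Gaussian density.

**Theorem 3.** *Let $f$ have a light score. No polynomial-time algorithm achieves weak recovery from $n$ points in either of the following cases.*

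*(a) Conjecture 1 and condition (3) hold.*

*(b) The equal-part case of Conjecture 1 holds, and for some fixed $\epsilon>0$,*

$$s\le n\le s^{2-\epsilon},\qquad \Pr(w_j>s^{1-\epsilon}/n\mid\theta_j\ne0)=o(1/s).$$

**Remark** First, $m$ always lies between $s/d$ and $1$. At these extremes, the criterion gives the PCA rate $n\approx d$ and the statistical rate $n\approx s$.

Second, Fisher information measures the difference between $f_+$ and $f_-$, which is what matters once the labels are known. The quantity $m$ depends on the difference between $\bar f$ and $f$, where the first-order terms cancel. Cusps and edges of the density make this remainder much larger than it is for smooth noise.

Third, the lower bounds place no limit on memory or passes. Within their scope, one pass and nearly linear memory lose nothing in the exponent below $s^2$ points.

## 5. Examples

Table 1 summarizes the results of this section.

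*Table 1.* Threshold exponent $e$, where $n=s^{e+o(1)}$, for $d\ge s^2$. Exhaustive search succeeds with $O(s\log d)$ points in every row.

| Noise | $e$ | Matching lower bound |
|---|---|---|
| Gaussian | $2$ | Theorems 2 and 3 (known before) |
| $\propto\exp(-\lvert x\rvert^\alpha)$, $1<\alpha<3/2$ | $\alpha+1/2$ | Theorems 2 and 3 |
| Laplace | $3/2$ | Theorems 2 and 3 |
| $\propto\exp(-\lvert x\rvert^\alpha)$, $1/2<\alpha<1$ | $\alpha+1/2$ | Theorem 2 |
| Sum of $3$, $4$, $5$ uniforms | $5/4$, $3/2$, $7/4$ | Theorem 2 |
| Perturbed Gaussian | $1$ | no polynomial gap |

**Corollary 1 (cusps).** *Let $f\propto e^{-|x|^\alpha}$ with $1/2<\alpha<3/2$. Put $\gamma=\alpha+1/2$, assume $\delta>\gamma$, and define*

$$c_\alpha=f(0)\int\Big(\frac{|t+1|^\alpha+|t-1|^\alpha}{2}-|t|^\alpha\Big)^2dt,\qquad n_*=\frac{2r_*}{c_\alpha\Delta^{2\gamma}}\,s^\gamma\log s,$$

$$r_*=\begin{cases}(\delta-\gamma)/2,&\delta\le3\gamma-2,\\[2pt] \big(\sqrt{\delta+\gamma-2}-\sqrt{\gamma-1}\big)^2,&\delta\ge3\gamma-2.\end{cases}$$

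*For every fixed $0<\epsilon_0<1$, Algorithm 1 achieves exact recovery from $(1+\epsilon_0)n_*$ points, while (3) holds at $n=(1-\epsilon_0)n_*$.*

*If $\alpha\ge1$, then $f$ has a light score, so Theorem 3(a) applies. Theorem 3(b) then applies with $r_*$ replaced by $r_0=(\sqrt{\delta-\gamma+1}-1)^2$.*

For the Laplace density $e^{-|x|}/2$ we have $c_1=1/3$. When $3/2<\delta\le5/2$, the threshold is thus

$$n_*\sim3\Delta^{-3}s^{3/2}\log\big(d/s^{3/2}\big).$$

The equal-part conjecture alone gives the right order, including the logarithm. Moreover, $r_0/r_*\to1$ as $\delta\to\infty$.

**Corollary 2 (edges).** *Let $\delta\ge2$ and $\kappa>2$. Suppose $f$ is supported on $[-1,1]$, $f'$ is locally Lipschitz in the interior, and, with $t=1-|x|$,*

$$f\asymp t^{\kappa-1},\qquad |f'|=O(t^{\kappa-2}),\qquad |f''|=O(t^{\kappa-3}).$$

*Put $e=\min\{(\kappa+2)/4,\,2\}$. For every small fixed $\epsilon_0>0$, exact recovery is possible in polynomial time from $s^{e+\epsilon_0}$ points, while (3) holds at $n=s^{e-\epsilon_0}$.*

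After rescaling, this covers sums of $\kappa\ge3$ uniform variables. The mechanism differs from that of a cusp. A vanishing fraction of the relevant features take a value outside the support of the noise, and their correlations reveal the rest.

**Corollary 3 (instability).** *For the Gaussian density $\phi$ and $\delta\ge2$, condition (3) holds whenever $s\le n\le s^{2-\epsilon_0}$. On the other hand, for every $\tau>0$ there is a symmetric density $f$ with*

$$|f/\phi-1|\le\tau,\qquad |(\log(f/\phi))'|\le\tau,$$

*for which Algorithm 1 achieves exact recovery from $s^{1+\epsilon_0}$ points, for every fixed $\epsilon_0>0$.*

Finally, the gain from a cusp does not depend on the special form of the centers in (1).

**Proposition 2.** *Let $f\propto e^{-|x|^\alpha}$ with $0<\alpha<2$, and let $0<\epsilon\le1$. Consider any mixture with $K$ arbitrary $s$-sparse centers, mixing weights at least $\mu_0$, and i.i.d. noise entries from $f$. One pass over*

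$$O\big(\mu_0^{-2}(s/\epsilon^2)^{\alpha+1/2}\log d\big)$$

*points finds, with probability at least $1-1/d$, a set of at most $Ks$ features outside which every center has norm at most $\epsilon$.*

## 6. Conclusions

Below $s^2$ points, efficient recovery of sparse centers is governed by how much a relevant feature reveals about itself. The condition $n\,m(n)\approx s$ covers every symmetric noise density with finite Fisher information, and a single-pass algorithm attains it.

The characterization is for two balanced clusters, equal nonzero magnitudes and a known noise density. For general centers we have only the feature selection guarantee of Proposition 2. For noise without a light score, including the densities of Corollary 2, the lower bound covers low-degree tests, and a reduction remains open. Asymmetric noise is also open.

## A. Proofs of Theorem 1 and Proposition 1

Write $x_{ij}=A_{ij}\zeta_{ij}$ with $\zeta_{ij}=\pm1$.

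**Lemma 1.**

*(i) The pairs $(|\theta_j|,A_{\cdot j})$ are i.i.d. over $j$, and $(\theta,A)$ is independent of $y$. Given $A$, the $\theta_j$ are independent and symmetric, with $\Pr(\theta_j\neq0\mid A)=w_j$. Given $(A,y,\theta)$, the signs $\zeta_{ij}$ are independent with means $y_i\theta_j\psi(A_{ij})$. Also $\mathbb Ew_j^2=\rho m$.*

*(ii) We have $v\asymp1/s$. Given $(y,\theta)$, the variable $\psi(x_{ij})$ has mean $y_i\theta_jv$ and second moment $O(v)$.*

*Proof.* We have $f_\pm=\bar f\,(1\pm\psi)$, where $\bar f$ is even and $\psi$ is odd. Under $f_\pm$, the magnitude therefore has density $2\bar f$ on $(0,\infty)$, and the sign has conditional mean $\pm\psi(|x|)$. Under $f$, the magnitude has density $2f$ and the sign is uniform. This proves (i), with $\mathbb Ew_j^2=\mathbb E[w_j|\theta_j|]=\rho m$.

The same parities give $\int\psi f_\pm=\pm v$, $\int\psi^2f_\pm=v$ and $\int\psi f=0$. Finite Fisher information means $\sqrt f\in H^1(\mathbb R)$, so

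$$\|\sqrt{f_+}-\sqrt{f_-}\|_2^2\asymp a^2,\qquad \|\sqrt f-\sqrt{f_+}\|_2^2=O(a^2).$$

The quantity $v=\int(f_+-f_-)^2/(2f_++2f_-)$ is within a factor of two of the first expression. Finally, $|\psi|\le1$ gives $\int\psi^2f\le2v+2\|\sqrt f-\sqrt{f_+}\|_2^2=O(v)$. ∎

**Lemma 2.** *Fix $\theta$ with $\|\theta\|^2\le2s$, and let $B$ be computed from $N$ fresh points. For all fixed vectors $q,u$,*

$$\mathbb E\big(q^\top(B-\theta\theta^\top)u\big)^2\le\eta\,\|q\|^2\|u\|^2,\qquad \eta:=1+Cs^2/N. \tag{4}$$

*Proof.* Let $G$ be $qu^\top$ with its diagonal removed, so that $\|G\|_F\le\|q\|\|u\|$. Given the label $y$ of a point, write $\psi(\mathbf x)=yv\theta+e$. The entries of $e$ are independent and centered, with variance $O(v)$. Then

$$\psi(\mathbf x)^\top G\psi(\mathbf x)=v^2\theta^\top G\theta+yv\,\theta^\top(G+G^\top)e+e^\top Ge .$$

Since $G$ has zero diagonal, the last two terms are centered. Their second moments are $O(v^3s\|G\|_F^2)$ and $O(v^2\|G\|_F^2)$. Hence $q^\top Bu$ has variance $O(s^2\|G\|_F^2/N)$. Its mean differs from $q^\top\theta\theta^\top u$ by $|\sum_jq_ju_j\theta_j^2|\le\|q\|\|u\|$. ∎

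**Lemma 3.** *If $\|\theta\|^2\le 2s$ and $|\theta^\top u|\ge10\sqrt\eta\,\|u\|>0$, then Steps 4 and 5 return $\pm\theta$ with probability at least $1-1/d$.*

*Proof.* By (4), $(Bu)_j$ is within $2\sqrt\eta\|u\|$ of $\theta_j\,\theta^\top u$ with probability at least $3/4$. By Hoeffding's inequality, the median has this accuracy with probability at least $1-d^{-2}$. If all medians do, every error is at most $|\theta^\top u|/5$, and Step 5 is correct. ∎

**Proof of Theorem 1.** Steps 3 and 4 read $O(N\log s)=o(n)$ points, and the time and memory bounds are immediate.

Put $W=\theta^\top\Omega\theta$ and $U=sm\log s$. The variable $W$ is a sum of independent $[0,1]$-valued terms, with $\mathbb EW=sm\ge s^\epsilon$. Also $\mathbb E\|\Omega\|_F^2=sm$. With probability $1-o(1)$, therefore,

$$\|\theta\|^2\le2s,\qquad W\ge sm/2,\qquad\|\Omega\|_F^2\le U .$$

Condition on such $\theta$ and $\Omega$. Since $\eta=O(s^2\log^2s/n)$, for large $s$ we have

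$$\eta=o(W),\qquad\lambda:=\eta U/W^2\le s^{-\epsilon/2}.$$

The output is invariant under scaling of $u$, so we may divide each update by $W$. Update $t$ then multiplies $u$ by $\Pi+F_t$, where

$$\Pi=\Omega\theta\theta^\top/W,\qquad F_t=\Omega(B_t-\theta\theta^\top)/W .$$

The $F_t$ are independent, and $\Pi^2=\Pi$. Let $\beta=\|\Pi\Omega\|_F=\|\Omega\theta\|^2/W$. Then $\beta\le1$ because $w_j\le1$, and $\beta\ge W/\|\theta\|^2\ge1/s$ by Cauchy–Schwarz.

Apply (4) with $q$ a coordinate vector, and then with $q=\Omega\theta$. For every fixed $u$ this gives

$$\mathbb E\|F_tu\|^2\le\lambda\|u\|^2,\qquad\mathbb E\|\Pi F_tu\|^2\le\frac{\beta^2\lambda}{U}\|u\|^2\le\lambda\|u\|^2. \tag{5}$$

Expand $(\Pi+F_T)\cdots(\Pi+F_1)\Omega$ into $2^T$ terms. One of them is $\Pi\Omega$. In every other term, $\Omega$ is acted on by an optional initial $\Pi$, followed by one or more blocks of the form $F_t$ or $\Pi F_t$. By (5), each such term has expected squared Frobenius norm at most $\lambda\beta^2$:

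- With an initial $\Pi$, we start from $\beta^2$, and each block contributes a factor of at most $\lambda$.
- With no initial $\Pi$ but some block $\Pi F_t$, we start from at most $U$, and that block contributes $\beta^2\lambda/U$.
- For $F_T\cdots F_1\Omega$, the bound is $U\lambda^T\le\lambda Us^{-4}\le\lambda\beta^2$.

The same argument applies after multiplication by $\Pi$ on the left. The final iterate $u$ thus satisfies

$$\mathbb E\|u-\Pi\Omega g\|^2\le4^T\lambda\beta^2,\qquad\mathbb E\|\Pi u-\Pi\Omega g\|^2\le4^T\lambda\beta^2 .$$

The norm $\|\Pi\Omega g\|$ is distributed as $\beta|\mathcal N(0,1)|$, so $\|\Pi u\|/\|u\|\to1$ in probability. Since $\|\Pi u\|\le|\theta^\top u|/\sqrt W$, with probability $1-o(1)$ we obtain

$$|\theta^\top u|\ge\tfrac12\sqrt W\,\|u\|\ge10\sqrt\eta\,\|u\|.$$

Lemma 3 completes the proof. ∎

**Proof of Proposition 1.** With probability $1-o(1)$, we have $0.9s\le\|\theta\|^2\le2s$. Consider the at most $(2d+1)^{2s}$ unit vectors $u$ proportional to a $2s$-sparse vector in $\{0,\pm1\}^d$.

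For a large constant batch size, (4) shows that $u^\top Bu$ is within $s/10$ of $(\theta^\top u)^2$ with probability at least $3/4$. Medians over $O(s\log d)$ batches have this accuracy for all candidates at once, with probability $1-o(1)$. The candidate with the largest median then has $(\theta^\top u)^2\ge s/2$. Apply Lemma 3 with $N$ a large constant multiple of $s$.

For the second claim, let $j\ne k$. The product $\psi(x_{ij})\psi(x_{ik})$ is bounded by one, and has mean $v^2\theta_j\theta_k$ and variance $O(v^2)$. By Bernstein's inequality, $O(v^{-2}\log d)$ points determine every $\theta_j\theta_k$, and hence $\pm\theta$. ∎

## B. Proof of Theorem 2

Condition on $A$, and write $\psi_{ij}=\psi(A_{ij})$. Under $\mathbb Q$ the signs are uniform. By Lemma 1, the conditional likelihood ratio is

$$\mathbb E_{y,\theta\mid A}\prod_{i,j}\big(1+y_i\theta_j\psi_{ij}\zeta_{ij}\big).$$

A Fourier character of the signs is indexed by sets $T_1,\dots,T_d\subseteq[n]$. Its coefficient vanishes unless every $|T_j|$ is even and every $i$ lies in an even number of the sets. In that case the coefficient is

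$$\prod_{j:T_j\neq\emptyset}w_j\prod_{i\in T_j}\psi_{ij}.$$

Let $\Gamma(A)$ be the sum of the squared coefficients over characters with between $1$ and $D$ nonempty sets. By Cauchy–Schwarz, it suffices to show that $\Gamma(A)\to0$ in probability.

Put $\nu=C\log s/s$ for a large constant $C$. Let $E_j$ be the event $\sum_i\psi_{ij}^2\le n\nu$. Given $\theta_j$, the summands are independent, lie in $[0,1]$, and have mean $O(1/s)$. Since $n\ge s$, Chernoff's bound shows that $E=\bigcap_jE_j$ has probability $1-o(1)$.

The entries of a column are exchangeable, and $w_j$ and $E_j$ are symmetric in them. We may therefore average over all sets of a given size and apply Maclaurin's inequality. For every $T\subseteq[n]$, this gives

$$\mathbb E\Big[1_{E_j}w_j^2\prod_{i\in T}\psi_{ij}^2\Big]\le\nu^{|T|}\,\mathbb Ew_j^2=\rho m\,\nu^{|T|}.$$

Let $z$ be uniform on $\{\pm1\}^n$. The indicator that every $i$ is covered an even number of times equals $\mathbb E_z\prod_j\prod_{i\in T_j}z_i$. By independence of the columns of $A$,

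$$\mathbb E[1_E\Gamma]\le\sum_{k=1}^D\frac{(sm)^k}{k!}\,\mathbb E_zR(z)^k,\qquad R(z)=\sum_{T\ne\emptyset,\ |T|\text{ even}}\nu^{|T|}\prod_{i\in T}z_i. \tag{6}$$

The Fourier coefficients of $\cosh(\nu\sum_iz_i)-1$ are nonnegative and dominate those of $R$. The even moments of $\sum_iz_i$ are at most those of $\sqrt n\,g$, where $g\sim\mathcal N(0,1)$. Put $t^2=n\nu^2$, and note that $Dt^2=o(1)$. Using $\cosh x-1\le\frac{x^2}2e^{x^2/12}$, we find for $k\le D$ that

$$\mathbb E_zR^k\le\mathbb E(\cosh(tg)-1)^k\le\Big(\frac{t^2}2\Big)^k(2k-1)!!\,\Big(1-\frac{kt^2}6\Big)^{-k-1/2}\le\sqrt2\,k!\,(2t^2)^k .$$

So (6) is at most $\sqrt2\sum_{k\ge1}(2smt^2)^k$. By (3), $smt^2=O(s^{-\epsilon}\log^2s)$. Markov's inequality finishes the proof. ∎

## C. Proof of Theorem 3

We turn a weak recovery algorithm into a test for planted biclique. We may assume $b\ge s^{-1/2}$. We first prove (a).

**Parameters.** Let $\tau=s^{-\epsilon/8}$ and $\mu=1/\log s$. Choose a power of two $R\asymp\sqrt{n/\tau}$ with $\lfloor\tau R\rfloor R\ge2n$. Let $h$ be the largest power of two for which $a':=\mu/\sqrt{Rh}\ge2b$. Then $h=s^{1+o(1)}\sqrt{\tau/n}$, and (3) gives

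$$\frac{sm}{h^2}=o(\tau),\qquad\frac{\log d}{h}=o(\tau). \tag{7}$$

The biclique instance has $\lfloor\tau R\rfloor$ row parts of size $R$. For each power of two $M\le d$, including $M=1$, it has $\lfloor\tau hM\rfloor$ column parts of size $hM$. Its size is polynomial in $s$, and both sums in Conjecture 1 are $O(\tau\log d)$. The conjecture therefore applies.

**Step 1: generate the magnitudes.** Independently of the instance, sample $(\theta,A)$ from the model and compute the $w_j$. Let $q_j$ be the smallest element of $\{1,\frac12,\frac14,\dots\}$ that is at least $\max\{w_j,1/d\}$. Mark every relevant feature. Mark each irrelevant feature independently with probability

$$\frac{w_j}{1-w_j}\cdot\frac{1-q_j}{q_j}\le1 .$$

By Bayes' rule, given $A$ and the marks, the marked features are independently relevant with probabilities exactly $q_j$.

Group the marked features by the value $q$ of $q_j$. There are $O(\log d)$ groups. Let group $q$ contain $d_q$ features, of which $s_q$ are relevant. Let $\mathcal G$ consist of $A$, the marks and the counts $s_q$. We then have:

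$(\ast)$ Given $\mathcal G$, the support of $\theta$ is a union of independent uniform $s_q$-subsets of the groups, and its signs are uniform.

The reduction keeps $\mathcal G$ and discards $\theta$.

**Step 2: allocate column parts.** For each group with $s_q\ge1$, let $M_q$ be the largest power of two not exceeding $d_q/s_q$. Allocate to this group $\lceil s_q/h\rceil$ unused parts of size $hM_q$. Enough parts exist if

$$\sum_q\frac{\lceil s_q/h\rceil}{hM_q}\le\tau. \tag{8}$$

The left side is at most $2h^{-2}\sum_qs_q^2/d_q+O(\log d)/h$. Given $d_q$, the count $s_q$ is binomial with parameters $d_q$ and $q$. Since $q_j\le2w_j+2/d$,

$$\mathbb E\sum_q\frac{s_q^2}{d_q}\le\sum_qq\,(\mathbb Es_q+1)\le\mathbb E\sum_j|\theta_j|q_j+2\le2sm+4 .$$

By (7) and Markov's inequality, (8) holds with probability $1-o(1)$. Since $f$ has a light score, so does $\max_{ij}|\psi(A_{ij})|\le b$. Both events depend only on $\mathcal G$. If either fails, the test answers "null".

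**Step 3: Gaussianize and rotate.** Let $p_1$ be the density of $\mathcal N(\mu,1)$ conditioned on $x\le1/(3\mu)$. For large $s$ we have $p_1\le2\phi$, so $p_0=2\phi-p_1$ is also a density. Replace each bit $\iota$ of the instance by a sample from $p_\iota$, using rejection sampling.

A fair bit becomes exactly $\mathcal N(0,1)$. A planted bit becomes $\mathcal N(\mu,1)$ up to total variation $s^{-\omega(1)}$. The total error is $o(1)$, and we ignore it below.

Apply a normalized $R\times R$ Hadamard matrix to each row part, and keep $2n$ rows. Split each column part of size $hM$ into $M$ blocks of size $h$, and apply a normalized Hadamard matrix to each block. The noise remains i.i.d. standard Gaussian.

Under the alternative, the mean matrix has rank one. Its entries are $\pm a'$ on exactly one block of each column part, and zero elsewhere. Call the columns with nonzero mean *signal columns*.

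**Step 4: fill the groups.** For group $q$, take all the columns of its allocated parts, except that in its last part we take only the first $s_q-h(\lceil s_q/h\rceil-1)$ columns of each block. This gives $s_qM_q\le d_q$ columns. Under the alternative, exactly $s_q$ of them are signal columns.

Add fresh Gaussian columns to reach $d_q$, and place the columns in the positions of the group in uniformly random order. Fill all remaining positions in $[d]$ with fresh Gaussian columns. Finally, multiply every row and every column by an independent uniform sign. Call the resulting $2n\times d$ matrix $Z$.

Under the null hypothesis, $Z$ is standard Gaussian and independent of $\mathcal G$. Under the alternative,

$$Z=a'y\theta'^\top+G,$$

where, given $\mathcal G$, the objects $y,\theta',G$ are independent, $y$ is uniform, $G$ is standard Gaussian, and $\theta'$ has the law in $(\ast)$. Thus $\theta'$ has the same conditional law as the discarded $\theta$.

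**Step 5: generate the data.** Let $b'=\mathbb E\,\mathrm{sign}(a'+g)$ for $g\sim\mathcal N(0,1)$. Since $2b\le a'=o(1)$, we have $b'\ge b$. For $i\le n$, set

$$x_{ij}=A_{ij}\,\mathrm{sign}(Z_{ij})\,e_{ij},$$

where the $e_{ij}$ are independent signs with means $\psi(A_{ij})/b'$.

Under the alternative, given $(\mathcal G,y,\theta')$, the signs of the $x_{ij}$ are independent with means $y_i\theta'_j\psi(A_{ij})$. By Lemma 1, the joint law of $\theta'$ and the data is within $o(1)$ in total variation of model (1).

**Step 6: test.** Run the recovery algorithm to obtain a unit vector $u$. Answer "planted" if

$$\sum_{i=n+1}^{2n}(Zu)_i^2>n+n^{3/4}.$$

Under the null hypothesis this sum is $\chi^2_n$, so the test accepts with probability $o(1)$. Under the alternative, given $(u,\theta')$, it is noncentral $\chi_n^2$ with parameter $na'^2(u^\top\theta')^2$. This parameter is at least $4cn$ whenever weak recovery succeeds. The test therefore has advantage at least $c-o(1)$, contradicting Conjecture 1.

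**Part (b).** Put $q=s^{1-\epsilon}/n$, and keep $\tau,R,h$ as above. In Step 1, use $q_j=q$ when $w_j\le q$, and $q_j=1$ otherwise. By hypothesis, with probability $1-o(1)$ no relevant feature has $w_j>q$. Only group $q$ is then nonempty.

With probability $1-o(1)$ we also have $s/2\le s_q\le2s$ and $s_q\le2qd_q$. For the last inequality, Chebyshev's inequality given $d_q$ bounds the probability that $s_q\ge\max\{s/2,2qd_q\}$ by $4/s$. The test answers "null" if any of these events fails.

It now suffices to have $\lceil2s/h\rceil$ column parts, all of size $hM$ with $M=\lfloor1/(2q)\rfloor$, and to use $M_q=M$. Their reciprocal sizes sum to $O(sq/h^2+1/h)=o(\tau)$, so the equal-part conjecture applies. Steps 3 to 6 are unchanged. ∎

## D. Proofs for Section 5

Let $L=\prod_{i\le n}\bar f(x_{ij})/f(x_{ij})$. Subscripts $1$ and $0$ denote the laws of a relevant and an irrelevant feature. For $\rho\le1/2$,

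$$\tfrac12\min\{1,\rho L\}\le w_j\le\min\{1,2\rho L\}. \tag{9}$$

**Proof of Corollary 1.** The Fisher information is finite because $\alpha>1/2$. Put $D_\pm=|x\pm a|^\alpha-|x|^\alpha$, so that

$$\bar f/f=\tfrac12(e^{-D_+}+e^{-D_-}),\qquad|D_\pm|\le Ca(a+|x|)^{\alpha-1}.$$

The region $|x|>\log^3s$ contributes $s^{-\omega(1)}$ to every integral below. On its complement, $D_\pm\to0$ uniformly, and

$$\bar f/f-1=-a^\alpha k(x/a)+O(D_+^2+D_-^2),\qquad k(t)=\tfrac12(|t+1|^\alpha+|t-1|^\alpha)-|t|^\alpha .$$

We have $k\in L^2$ because $\alpha<3/2$. Also

$$\int D_\pm^4f=O\big(a^{4\alpha+1}+a^4\log(1/a)\big)=o(a^{2\alpha+1}).$$

Dominated convergence now gives

$$\chi:=\int(\bar f/f-1)^2f\sim c_\alpha a^{2\alpha+1}=c_\alpha\Delta^{2\gamma}s^{-\gamma}.$$

Let $n\sim2r\log s/\chi$ with $r>0$ fixed, so that $n=s^{\gamma+o(1)}$. For every fixed real $t$, Taylor expansion gives

$$\int(\bar f/f)^{1+t}f=1+\big(t(1+t)/2+o(1)\big)\chi,\qquad\text{hence}\qquad\mathbb E_1L^t=s^{t(1+t)r+o(1)}.$$

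By the Gärtner–Ellis theorem, $\log L/\log s$ satisfies a large deviation principle under $\Pr_1$, with speed $\log s$ and rate $(x-r)^2/(4r)$. By (9) and Varadhan's lemma (Dembo & Zeitouni, 1998, Theorems 2.3.6 and 4.3.1), $m=s^{-J(r)+o(1)}$, where

$$J(r)=\min_x\Big[(\delta-1-x)_++\frac{(x-r)^2}{4r}\Big]=\begin{cases}\delta-1-2r,&r\le(\delta-1)/3,\\[2pt] (\delta-1-r)_+^2/(4r),&r\ge(\delta-1)/3.\end{cases}$$

The function $J$ decreases strictly from $\delta-1$ to $0$ on $(0,\delta-1]$, and $J(r_*)=\gamma-1$. Since $nm=s^{\gamma-J(r)+o(1)}$, Theorem 1 applies when $r>r_*$, and (3) holds when $r<r_*$.

If $\alpha\ge1$, then $|\psi|\le|D_+-D_-|/2\le Ca\log^2s$ on $|x|\le\log^3s$, so the score is light. For $r<\delta-\gamma-\epsilon$, the large deviation bound and (9) give

$$\Pr{}_1(w_j>s^{1-\epsilon}/n)\le s^{-(\delta-\gamma-\epsilon-r)^2/(4r)+o(1)}.$$

This is $o(1/s)$ for small $\epsilon$ whenever $\delta-\gamma-r>2\sqrt r$, that is, whenever $r<r_0$. ∎

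**Proof of Corollary 2.** The Fisher information is finite because $\kappa>2$. An entry of a relevant feature falls outside $[-1,1]$ with probability at least $ca^\kappa$, and then $w_j=1$. Hence $m\ge c'\min\{1,ns^{-\kappa/2}\}$. The upper bound follows from Theorem 1 if $\kappa<6$, and from Proposition 1 otherwise.

For the lower bound, let $I=[-1+2a,1-2a]$. Both $f$ and $\bar f$ have mass $O(a^\kappa)$ outside $I$. On $I$ we have $|\bar f-f|\le Ca^2(1-|x|)^{\kappa-3}$. Therefore

$$\int_I\frac{\bar f^2}f\le1+O(a^\kappa)+Ca^4\int_{2a}^1t^{\kappa-5}dt=1+O\big(a^\kappa+a^4\log(1/a)\big).$$

At $n=s^{e-\epsilon_0}$ this is $1+o(1/n)$, because $e\le\min\{\kappa/2,2\}$. Split according to whether some entry lies outside $I$, and use (9):

$$m\le Cna^\kappa+2\rho\Big(\int_I\bar f^2/f\Big)^n=O(ns^{-\kappa/2}+s/d).$$

Thus $nm=O(s^{1-\epsilon_0})$, which gives (3). ∎

**Proof of Corollary 3.** For Gaussian noise, $\int\bar f^2/f=\cosh(a^2)$. By (9), $m\le2\rho\cosh(a^2)^n=O(s/d)$ for $n\le s^2$. This proves the first claim.

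For the second, take

$$f(x)\propto\phi(x)\Big(1+c\sum_{i\ge1}i^{-2}2^{-i}\cos(2^ix)\Big).$$

The series and its derivative converge uniformly. For small $c>0$ the stated bounds hold, and the Fisher information is finite.

Choose $\omega=2^i$ with $1\le\omega a\le2$. Every term of $f$ contributes nonnegatively to $\int\cos(\omega x)f(x)\,dx$, and term $i$ contributes at least $c'a/\log^2s$. Replacing $f$ by $\bar f$ multiplies this integral by $\cos(\omega a)\le\cos1$.

Let $n=s^{1+\epsilon}$ with $0<\epsilon<\min\{\epsilon_0,1\}$. By Hoeffding's inequality, thresholding the empirical mean of $\cos(\omega x)$ over one feature gives an event $E$ with $\Pr_1(E^c)+\Pr_0(E)=s^{-\omega(1)}$. Since $\rho\,\mathbb E_1[(1-w_j)1_E]=(1-\rho)\,\mathbb E_0[w_j1_E]$, we obtain

$$1-m\le\Pr{}_1(E^c)+\Pr{}_0(E)/\rho=o(1).$$

Theorem 1 now applies. ∎

**Proof of Proposition 2.** We use a deconvolution kernel (Stefanski & Carroll, 1990). The Fourier transform $\widehat f$ is a multiple of a symmetric $\alpha$-stable density, so $\widehat f(\omega)\ge c(1+|\omega|)^{-\alpha-1}$.

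In this proof put $a=\epsilon/\sqrt s$ and $k(x)=e^{-x^2/(2a^2)}$, and define $H$ by $\widehat H=\widehat k/\widehat f$. Then $\mathbb EH(t+\xi)=k(t)$ for every $t$, where $\xi\sim f$. Fourier inversion and Plancherel's identity give

$$\|H\|_\infty=O(a^{-\alpha-1}),\qquad\mathbb EH(x_{ij})^2\le\|f\|_\infty\|H\|_2^2=O(a^{-2\alpha-1}).$$

The mean of $H(x_{ij})$ equals $1$ if all centers vanish at $j$. It is at most $1-\mu_0/3$ if some center has magnitude at least $a$ there. By Bernstein's inequality, $O(\mu_0^{-2}a^{-2\alpha-1}\log d)$ points estimate all $d$ means to within $\mu_0/8$, with probability at least $1-1/d$.

Keep the features whose estimate is below $1-\mu_0/6$. They lie in the union of the supports, so there are at most $Ks$ of them. Outside this set, each center has at most $s$ nonzero entries, all of magnitude below $a$. Its norm there is at most $\epsilon$. ∎

## References

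Azizyan, M., Singh, A., and Wasserman, L. Minimax theory for high-dimensional Gaussian mixtures with sparse mean separation. In *NIPS*, 2013.

Brennan, M. and Bresler, G. Reducibility and statistical-computational gaps from secret leakage. In *COLT*, 2020.

Brennan, M., Bresler, G., and Huleihel, W. Reducibility and computational lower bounds for problems with planted sparse structure. In *COLT*, 2018.

Chan, Y. and Hall, P. Using evidence of mixed populations to select variables for clustering very high-dimensional data. *Journal of the American Statistical Association*, 105, 2010.

Dembo, A. and Zeitouni, O. *Large Deviations Techniques and Applications*. Springer, second edition, 1998.

Donoho, D. and Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics*, 32, 2004.

Dreveton, M., Gözeten, A., Grossglauser, M., and Thiran, P. Universal lower bounds and optimal rates: Achieving minimax clustering error in sub-exponential mixture models. In *COLT*, 2024.

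Even, B., Giraud, C., and Verzelen, N. Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv:2506.13647, 2025.

Fan, J., Liu, H., Wang, Z., and Yang, Z. Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. arXiv:1808.06996, 2018.

Jin, J. and Wang, W. Influential features PCA for high dimensional clustering. *Annals of Statistics*, 44, 2016.

Jin, J., Ke, Z. T., and Wang, W. Phase transitions for high dimensional clustering and related problems. *Annals of Statistics*, 45, 2017.

Kunisky, D. Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing. arXiv:2403.07862, 2024.

Lesieur, T., Krzakala, F., and Zdeborová, L. MMSE of probabilistic low-rank matrix estimation: Universality with respect to the output channel. In *Allerton*, 2015.

Löffler, M., Wein, A. S., and Bandeira, A. S. Computationally efficient sparse clustering. *Information and Inference*, 11, 2022.

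Ma, Z. and Wu, Y. Computational barriers in minimax submatrix detection. *Annals of Statistics*, 43, 2015.

Mitliagkas, I., Caramanis, C., and Jain, P. Memory limited, streaming PCA. In *NIPS*, 2013.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. Optimality and sub-optimality of PCA I: Spiked random matrix models. *Annals of Statistics*, 46, 2018.

Stefanski, L. A. and Carroll, R. J. Deconvoluting kernel density estimators. *Statistics*, 21, 1990.

Verzelen, N. and Arias-Castro, E. Detection and feature selection in sparse mixture models. *Annals of Statistics*, 45, 2017.

Yi, J., Zhang, L., Wang, J., Jin, R., and Jain, A. K. A single-pass algorithm for efficiently recovering sparse cluster centers of high-dimensional data. In *ICML*, 2014.
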